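\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,mathtools}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\vcdim}{VC-dim}
\DeclareMathOperator{\gnn}{GNN}
\DeclareMathOperator{\osc}{osc}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\wlone}{$1$\textrm{-}\textsf{WL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A note on the VC dimension of $1$-dimensional GNNs\\ with arbitrary continuous activation functions}
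\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) apply the same weights to graphs of every size, so a small number of weights need not mean a small Vapnik--Chervonenkis (VC) dimension. Dani\"els and Geerts showed that GNNs of width and depth one have infinite VC dimension for two specially chosen activation functions, a sine and a hat function. We determine all continuous activation functions with this property: they are exactly those that are not polynomials. Moreover, for every such function the VC dimension on trees with at most $n$ vertices is $\Omega(\log n)$ at width one, and $\Omega(d\log n)$ at any width $d$ up to a small power of $n$. At depth one these bounds are tight for sigmoid, $\tanh$, ReLU and sine, among others. Finally, a single trainable weight together with a trainable threshold gives infinite VC dimension for every continuous non-polynomial activation function. At width and depth one, these two parameters cannot in general be reduced to one.
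\end{abstract}

\section{Introduction}
Graph Neural Networks (GNNs) are a standard model for learning from molecules, networks and other relational data. They compute a feature vector for each vertex by repeatedly combining the features of adjacent vertices. Since all vertices share the same weights, one GNN can be evaluated on graphs of any size.

The ability of GNNs to distinguish graphs is bounded by that of the Weisfeiler--Leman (\wlone) test, and suitable GNNs attain this bound \citep{morris19,xu19}. Width one is enough for \emph{every} analytic non-polynomial activation function \citep{amir23,bravo24}. Assuming Schanuel's conjecture, even integer weights are enough for sigmoid and related functions \citep{kojelis26}.

Results on generalization, measured by the Vapnik--Chervonenkis (VC) dimension, have been tied much more closely to particular activation functions; see \citet{survey25} for an overview. \citet{morris23} obtained infinite VC dimension at width and depth two with piecewise linear activations. \citet{daniels24} reduced width and depth to one, using either a hat function or a sine, and in the second case a single parameter. Their proofs rely on the bounded support of the hat and on the periodicity of the sine. They do not apply to sigmoid, $\tanh$ or ReLU. For sigmoid and $\tanh$ GNNs of fixed size on graphs with $n$ vertices, \citet{dinverno25} proved an upper bound of $\Oc(n^2)$, and we know of no earlier lower bound that grows with $n$ at width and depth one.

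This leaves open which activation functions make the smallest GNNs have infinite VC dimension, and how large the shattered graphs must be. We show that non-polynomiality is the only requirement. It is the same condition that characterizes universal approximation by feedforward networks \citep{leshno93}. We also show that there is a gap: the VC dimension of a fixed-size GNN is either bounded or grows at least logarithmically with the order of the graphs, however close to a polynomial the activation function may be.

\smallskip
\noindent
Our contributions are as follows.
\begin{itemize}
\item For every continuous non-polynomial activation function, GNNs of width and depth one shatter $\Omega(\log n)$ unlabeled trees of order at most $n$. Width $d$ gives $\Omega(d\log n)$, for $d$ up to a small power of $n$. Polynomial activation functions give finite VC dimension.
\item We prove a matching upper bound at depth one for a class of activation functions that includes sigmoid, $\tanh$, ReLU and sine.
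\item For every continuous non-polynomial activation function, one weight and the threshold suffice for infinite VC dimension. A single parameter in total suffices at width two, given two vertex labels. At width and depth one, on unlabeled graphs, it suffices for sigmoid but not for $\cosh$.
\end{itemize}

\section{Preliminaries}
We write $[n]\coloneqq\{1,\dots,n\}$ and use bold letters for tuples. Logarithms are to base two, and \emph{smooth} means infinitely differentiable.

\subsection{Graphs}
Graphs are finite, simple and undirected, and unlabeled unless stated otherwise. A graph $G$ has vertex set $V(G)$ and \emph{order} $|V(G)|$. A vertex $v$ has neighborhood $N_G(v)$ and degree $d_G(v)$. We write $\Gc$ for the class of all graphs, $\Gc_n$ for the graphs of order at most $n$, and $\Tc_n$ for the trees in $\Gc_n$.

\subsection{Graph neural networks}
Fix an activation function $a:\Rb\to\Rb$. A GNN in the class $\gnn_a(d,L)$, of \emph{width} $d$ and \emph{depth} $L$, starts from the scalar features $\bh_v^{(0)}=1$ and computes
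$$
\bh_v^{(t)}\coloneqq a\Bigl(W_1^{(t)}\bh_v^{(t-1)}+W_2^{(t)}\sum_{u\in N_G(v)}\bh_u^{(t-1)}+\mathbf b^{(t)}\Bigr)\in\Rb^d\qquad(t\in[L]),
$$
where $a$ acts on each coordinate. Its output is $\xi(G)\coloneqq\boldsymbol\omega\cdot\sum_{v\in V(G)}\bh_v^{(L)}-\tau$. The \emph{weights} are the entries of $W_1^{(t)},W_2^{(t)},\mathbf b^{(t)},\boldsymbol\omega$ and the \emph{threshold} $\tau$. They are arbitrary reals. Thus $\gnn_a(d,1)$ computes exactly the functions
\begin{equation}\label{eq:depthone}
\xi(G)=\sum_{i=1}^d\omega_i\sum_{v\in V(G)}a\bigl(\beta_i+\alpha_i d_G(v)\bigr)-\tau .
\end{equation}
A \emph{single-parameter architecture} is a subfamily in which every weight, including the threshold, is a fixed affine function of one real parameter $\gamma$.

\subsection{Polynomials}
For a real polynomial $p(z)=\sum_jp_jz^j$, let $\|p\|\coloneqq\sum_j|p_j|$. This norm is submultiplicative. The coefficients of $p$ are, up to sign, partial sums of those of $(z-1)p$. Hence
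\begin{equation}\label{eq:division}
\|p\|\le N^k\,\|(z-1)^kp\|\qquad\text{if }\deg p+k\le N.
\end{equation}
We also use
\begin{equation}\label{eq:lagrange}
\|p\|\le 11^M\max_{0\le i\le M}|p(i/M)|\qquad\text{if }\deg p\le M,\ M\geq 1.
\end{equation}
Indeed, the Lagrange polynomial $\prod_{l\ne i}(Mz-l)/(i-l)$ has norm at most $(2M)^M/(i!\,(M-i)!)$, and these bounds sum to $(4M)^M/M!\le(4e)^M$.

For a function $f$ and a pair $\theta=(\alpha,\beta)\in\Rb^2$, we put
$$
p[f](\theta)\coloneqq\sum_jp_j\,f(\beta+\alpha j).
$$
If $(z-1)^k$ divides $p$ and $f$ is a polynomial of degree less than $k$, then $p[f]=0$. For a compact interval $I$ of length $|I|>0$, let $\Theta(I,N)$ be the set of pairs $(\alpha,\beta)$ with $\beta,\beta+N\alpha\in I$. For continuous $f$, let $E_k(f;I)$ be the distance, in the supremum norm on $I$, from $f$ to the polynomials of degree less than $k$.

\subsection{Generalization ability and VC dimension}
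A GNN \emph{accepts} $G$ if $\xi(G)\ge0$. A class $\Cc$ of GNNs \emph{shatters} a finite set of graphs if, for each subset, some member of $\Cc$ accepts that subset and none of the remaining graphs. We write $\vcdim_\Xc(\Cc)$ for the supremum of the sizes of shattered subsets of $\Xc$. This quantity governs the number of examples needed for distribution-free learning with $\Cc$.

For upper bounds we use the following form of Warren's theorem \citep[Corollary~2.1]{goldberg95}. Given $m\ge P$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables, the number of their sign vectors in $\{-1,0,1\}^m$ is at most
\begin{equation}\label{eq:warren}
(8e\Delta m/P)^P .
\end{equation}

\section{Formal statement of previous and new results}
We begin with the result that we strengthen. For a fixed bias $\beta$, consider the $1$-dimensional, $1$-layer GNNs
\begin{equation}\label{eq:zeta}
\zeta_\gamma(G)\coloneqq\sum_{v\in V(G)}a\bigl(\beta+\gamma(1+d_G(v))\bigr).
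\end{equation}
For $\beta=0$ this is one layer of the architecture that \citet{bravo24} use on unlabeled graphs.

\begin{theorem}\citep{daniels24}\label{th:dg}
Let $a(x)=\sin(\pi x/2)$ and $\beta=0$. For every $b\geq 1$, the family $\{\zeta_\gamma-\frac23\mid\gamma\in\Rb\}$ shatters $b$ graphs of order $\Oc(4^b)$. Consequently, $\vcdim_\Gc(\gnn_a(d,L))=\infty$ for all $d,L\ge1$.
\end{theorem}

The sine cannot simply be replaced by another analytic non-polynomial function here. If $a$ is monotone, then $\zeta_\gamma(G)$ is monotone in $\gamma$, in the same direction for all $G$. With a fixed threshold the sets of accepted graphs are then nested, and the VC dimension is at most one.

The known upper bounds depend on the order of the graphs as follows.

\begin{theorem}\citep{morris23,dinverno25}\label{th:known}
Fix $d$ and $L$. On $\Gc_n$, GNNs of width $d$ and depth $L$ have VC dimension $\Oc(\log n)$ for a fixed piecewise polynomial activation function with finitely many pieces, and $\Oc(n^2)$ for sigmoid and $\tanh$.
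\end{theorem}

Our main result covers all continuous activation functions.

\begin{theorem}\label{th:main}
Let $a:\Rb\to\Rb$ be continuous.
\begin{enumerate}
\item[(i)] If $a$ is not a polynomial, there are $\kappa>0$ and $n_0$, depending only on $a$, such that
$$
\vcdim_{\Tc_n}\bigl(\gnn_a(d,L)\bigr)\ge\kappa\,d\log n
$$
for all $n\ge n_0$, $L\ge1$ and $1\le d\le n^\kappa$. For smooth $a$, the constant $\kappa$ is absolute.
\item[(ii)] If $a$ is a polynomial, then $\vcdim_\Gc(\gnn_a(d,L))<\infty$ for all $d,L\geq 1$.
\end{enumerate}
In particular, $\vcdim_\Gc(\gnn_a(1,1))=\infty$ if and only if $a$ is not a polynomial.
\end{theorem}

Part (ii) is a standard consequence of \eqref{eq:warren}; the new content is part (i). By Theorem~\ref{th:known}, its dependence on $n$ is optimal for ReLU at every fixed width and depth. At depth one it is optimal much more generally. Call $a$ \emph{elementary} if $\Rb$ can be partitioned into finitely many intervals, on each of which $a(x)$ is a quotient of polynomials in $x,e^x,\sin x,\cos x$ whose denominator does not vanish there. Examples are ReLU, ELU, SiLU, $\tanh$, sine and the sigmoid $\sigma(x)=1/(1+e^{-x})$.

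\begin{theorem}\label{th:upper}
If $a$ is elementary and $n\ge2$, then $\vcdim_{\Gc_n}(\gnn_a(d,1))=\Oc(d\log(dn))$, with a constant depending only on $a$. If $a$ is also continuous and non-polynomial, this VC dimension is therefore $\Theta(d\log n)$ for $n\geq n_0$ and $d\le n^\kappa$.
\end{theorem}

At width one, Theorem~\ref{th:main} varies all four weights in \eqref{eq:depthone}. If we ask only for infinite VC dimension, fewer parameters are needed.

\begin{theorem}\label{th:oneweight}
Let $a$ be continuous and not a polynomial.
\begin{enumerate}
\item[(i)] The family $\{\zeta_\gamma-\tau\mid\gamma,\tau\in\Rb\}$ has infinite VC dimension on $\Gc$ for every fixed bias $\beta$, with at most one exception. There is no exception if $a$ is analytic.
\item[(ii)] On graphs with two vertex labels, given as one-hot initial features, there is a single-parameter architecture of width two and depth one with infinite VC dimension.
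\end{enumerate}
\end{theorem}

The exception in (i) does occur: for ReLU and $\beta=0$, the output $\zeta_\gamma(G)$ is a multiple of the single invariant $\sum_v(1+d_G(v))$. Our last result extends the single-parameter conclusion of Theorem~\ref{th:dg} to further activation functions, and shows that the two parameters in (i) are necessary in general.

\begin{theorem}\label{th:single}
\leavevmode
\begin{enumerate}
\item[(i)] Let $a$ be the sigmoid, or a continuous periodic function taking both signs. Then some single-parameter architecture in $\gnn_a(1,1)$ has infinite VC dimension on $\Gc$.
\item[(ii)] Every single-parameter architecture in $\gnn_{\cosh}(1,1)$ has finite VC dimension on $\Gc$.
\end{enumerate}
\end{theorem}

\section{From interpolation to shattering}
As in the hat function construction of \citet{daniels24}, we store a table of bits in the degree sequence of a graph and let the weights select an entry. In \eqref{eq:depthone}, the number of vertices of degree $j$ is the coefficient of $a(\beta+\alpha j)$. We therefore face an interpolation problem whose coefficients must be integers of polynomial size.

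Let $C$ be a positive integer. We say that $a$ \emph{interpolates with exponent $C$} if, for all sufficiently large $M$, there are $\theta_1,\dots,\theta_M\in\Rb^2$ and $\lambda_1,\dots,\lambda_M\in\Rb$ with the following property. For every $\by\in[-1,1]^M$ there is a polynomial $c$ with integer coefficients, divisible by $(z-1)^2$, such that
\begin{equation}\label{eq:interp}
\deg c\le M^C,\qquad\|c\|\le M^C,\qquad\bigl|\lambda_i\,c[a](\theta_i)-y_i\bigr|\le 1/M\quad\text{for all }i\in[M].
\end{equation}

\begin{proposition}\label{prop:trees}
If $a$ interpolates with exponent $C$, then the bound of Theorem~\ref{th:main}(i) holds with $\kappa=1/(16C)$.
\end{proposition}

\begin{proof}
For large $n$, let $b\coloneqq\lfloor(\log n)/(8C)\rfloor$, $M\coloneqq4^b$ and $N\coloneqq M^C$. Then $b\ge\kappa\log n$, so $d\le2^b$.

We first define the trees. Let $c$ be an integer polynomial divisible by $(z-1)^2$, with degree and norm at most $N$. Then $\sum_jc_j=\sum_jjc_j=0$ and $N+c_j\ge0$. Take a path on $N(N+1)$ vertices. Attach leaves so that exactly $N+c_j$ path vertices have degree $j+2$, for $j=0,\dots,N$. The resulting tree $T_c$ has
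$$
2+\sum_{j=0}^Nj(N+c_j)=2+N^2(N+1)/2
$$
leaves, independently of $c$. Its order is at most $N^4\le n$. For $\theta=(\alpha,\beta)$, let $S_\theta(G)\coloneqq\sum_va(\beta+\alpha(d_G(v)-2))$. Comparing degree sequences gives
$$
S_\theta(T_c)-S_\theta(T_0)=c[a](\theta).
$$

Since $d2^b\le M$, we can name $d2^b$ of the indices in $[M]$ by the pairs $(i,\bx)\in[d]\times\{0,1\}^b$. For $(i,j)\in[d]\times[b]$, let $c^{i,j}$ satisfy \eqref{eq:interp} for the target $\by$ that equals $2x_j-1$ at each index $(i,\bx)$ and is zero elsewhere. Given $\bx^1,\dots,\bx^d\in\{0,1\}^b$, the function
$$
\xi(G)\coloneqq\sum_{i=1}^d\lambda_{(i,\bx^i)}\Bigl(S_{\theta_{(i,\bx^i)}}(G)-S_{\theta_{(i,\bx^i)}}(T_0)\Bigr)
$$
has the form \eqref{eq:depthone}. Its value on $T_{c^{i,j}}$ is within $d/M\le2^{-b}$ of $2x^i_j-1$. Hence these $db$ trees are distinct and shattered.

For $L>1$, let the first $L-1$ layers have zero matrices and a bias at which $a$ is nonzero. They output a nonzero constant, so the last layer can still compute \eqref{eq:depthone}.
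\end{proof}

The outputs in this proof tend to $\pm1$ as $n$ grows. The lower bound therefore also holds if the readout ends with a nonconstant continuous activation function. Map $\pm1$ affinely to two points at which that function takes different values, and compare the output with a fixed number between those values.

The next two sections show that every continuous non-polynomial function interpolates. In both, the points $\theta_i$ are selected by the classical maximal determinant argument, which also underlies the barycentric spanners of \citet{awerbuch08}.

\begin{lemma}\label{lem:spanner}
Let $\Uc$ be a bounded set of linear functionals on the real polynomials of degree less than $M$, and let $\epsilon>0$. Suppose that $\sup_{\Phi\in\Uc}|\Phi(w)|\ge\epsilon\|w\|$ for all $w$. Then there are linearly independent $\Phi_1,\dots,\Phi_M\in\Uc$ such that, for every $\by\in[-1,1]^M$, the solution of $\Phi_i(w)=y_i$, $i\in[M]$, satisfies $\|w\|\le2M/\epsilon$.
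\end{lemma}

\begin{proof}
The set $\Uc$ spans the dual space. Choose $\Phi_1,\dots,\Phi_M\in\Uc$ whose determinant has modulus at least half the supremum over all such choices. By Cramer's rule, every $\Phi\in\Uc$ is a combination of the $\Phi_i$ with coefficients in $[-2,2]$. Thus $\epsilon\|w\|\le2\sum_i|\Phi_i(w)|\le2M$.
\end{proof}

\section{Non-smooth activation functions}
We need a standard inverse estimate from approximation theory \citep[cf.][]{devore93}. We include a proof of the version used here.

\begin{lemma}\label{lem:regular}
Let $a$ be continuous, let $r,k\ge1$ be integers, and let $0<\rho<1$. Suppose that
\begin{equation}\label{eq:decay}
E_k\bigl(a;[x-\rho h,x+\rho h]\bigr)\le\rho^{r+1}E_k\bigl(a;[x-h,x+h]\bigr)
\end{equation}
for all $x\in\Rb$ and $h>0$. Then $a$ is $r$ times continuously differentiable.
\end{lemma}

\begin{proof}
Choose a smooth $\phi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k-1$. The smooth functions $a_i(x)\coloneqq\int a(x+\rho^is)\phi(s)\,ds$ converge locally uniformly to $a$. The function $\chi(s)\coloneqq\rho^{-1}\phi(s/\rho)-\phi(s)$ and its derivatives are orthogonal to all polynomials of degree less than $k$. Iterating \eqref{eq:decay}, we get for $0\le j\le r$
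$$
\bigl|(a_{i+1}-a_i)^{(j)}(x)\bigr|=\rho^{-ij}\Bigl|\int a(x+\rho^is)\chi^{(j)}(s)\,ds\Bigr|\le\rho^{i}\,\|\chi^{(j)}\|_{L^1}\,E_k\bigl(a;[x-1,x+1]\bigr).
$$
These bounds are summable over $i$, locally uniformly in $x$. So the derivatives of $a_i$ up to order $r$ converge locally uniformly.
\end{proof}

The next proof is a quantitative use of the integration method for functional equations \citep{aczel66}. A linear relation among the values $a(\beta+\alpha j)$, averaged over $\alpha$, expresses $a$ through smoothed copies of itself.

\begin{proposition}\label{prop:rough}
Every continuous function $a$ that is not smooth interpolates with some exponent.
\end{proposition}

\begin{proof}
Choose $r$ such that $a$ is not $r$ times continuously differentiable. Put $k\coloneqq2r+4$ and $N\coloneqq M+k$. Fix a smooth probability density $\psi$ supported in $[-1,1]$, and let $M$ be so large that $N\ge1+2^k\|\psi^{(k)}\|_{L^1}$. We claim that there is an interval $I$ with $E\coloneqq E_k(a;I)>0$ such that
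\begin{equation}\label{eq:rough}
\sup_{\theta\in\Theta(I,N)}\bigl|((z-1)^kw)[a](\theta)\bigr|\ge N^{-2k}E\,\|w\|\qquad\text{whenever }\deg w<M.
\end{equation}

Suppose not. We derive \eqref{eq:decay} with $\rho=N^{-2}$, which contradicts Lemma~\ref{lem:regular}. Consider any interval $I$. If $E=0$, there is nothing to prove. Otherwise, make an affine change of variable so that $I=[-1,1]$, and take $w$ violating \eqref{eq:rough}. Scale $w$ so that $p\coloneqq(z-1)^kw$ has all coefficients in $[-1,1]$ and $p_{j_0}=1$ for some $j_0$. Then $\|p\|\le N$, and $\|w\|\le N^{k+1}$ by \eqref{eq:division}.

Subtract from $a$ a best approximation of degree less than $k$ on $I$. The remainder $g$ satisfies $|g|\le E$ on $I$ and $p[g]=p[a]$. For $|x|\le\frac12$ and $|s|\le1$, the pair $\alpha=s/(2N)$, $\beta=x-j_0\alpha$ belongs to $\Theta(I,N)$. Averaging over $s$ with density $\psi$ yields
$$
\Bigl|g(x)+\sum_{j\ne j_0}p_jg_j(x)\Bigr|\le N^{1-k}E,\qquad\text{where }g_j(x)\coloneqq\int g\Bigl(x+\frac{(j-j_0)s}{2N}\Bigr)\psi(s)\,ds .
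$$
For $j\ne j_0$, the function $g_j$ is smooth and $|g_j^{(k)}|\le(2N)^k\|\psi^{(k)}\|_{L^1}E$ on $[-\frac12,\frac12]$. Replacing each $g_j$ by its Taylor polynomial of degree $k-1$ at zero gives
$$
E_k\bigl(a;[-\rho,\rho]\bigr)\le\Bigl(N^{1-k}+N(2N\rho)^k\|\psi^{(k)}\|_{L^1}\Bigr)E\le N^{2-k}E=\rho^{r+1}E .
$$
This is \eqref{eq:decay}, and the claim follows.

Now take $I$ as in the claim. For $\theta\in\Theta(I,N)$, let $\Phi_\theta(w)\coloneqq((z-1)^kw)[a](\theta)/E$. Subtracting a best approximation as above shows that $|\Phi_\theta(w)|\le2^k\|w\|$. Lemma~\ref{lem:spanner} gives $\theta_1,\dots,\theta_M$ such that each $\by\in[-1,1]^M$ equals $(\Phi_{\theta_i}(w))_i$ for some $w$ with $\|w\|\le2MN^{2k}$. Round the coefficients of $2^kM^2w$ to integers, call the result $w'$, and put
$$
c\coloneqq(z-1)^kw',\qquad\lambda_i\coloneqq(2^kM^2E)^{-1}.
$$
The rounding error has norm at most $M$, so $|\lambda_ic[a](\theta_i)-y_i|\le1/M$. Also, $\deg c\le N$ and $\|c\|\le2^k(2^{k+1}M^3N^{2k}+M)$. Hence \eqref{eq:interp} holds with $C=2k+4$ for large $M$.
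\end{proof}

\section{Smooth non-polynomial activation functions}
For a smooth function the interpolation problem can be exponentially ill-conditioned, and rounding each coefficient separately is then too crude. We use three lemmas. The first finds an interval on which a high derivative of $a$ is not too close to a polynomial. The second bounds the conditioning on that interval by $2^{\Oc(M^3)}$. The third rounds to integers of polynomial size with an even smaller error.

For a function $F$ on a compact interval $I$, define
$$
\osc(F;I)\coloneqq\sup_{x,y\in I}|F(x)-F(y)|,\qquad H(F;I)\coloneqq\sup_{x\ne y\in I}|F(x)-F(y)|\Bigl(\frac{|I|}{|x-y|}\Bigr)^{1/2}.
$$
Throughout this section, $M\ge2$, $R\coloneqq100^M$ and $\delta\coloneqq R^{-3}$.

\begin{lemma}\label{lem:interval}
Let $a$ be smooth and not a polynomial, and let $l_1\geq 0$ and $l_2>l_1+7M$ be integers. There are $F\in\{a^{(l_1)},a^{(l_2)}\}$ and an interval $I$ with $E_{M+1}(F;I)>\delta H(F;I)>0$.
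\end{lemma}

\begin{proof}
If $H(F;I)=0$, then $E_{M+1}(F;I)=0$, so only the first inequality needs proof. Suppose that both functions satisfy $E_{M+1}(F;I)\le\delta H(F;I)$ for all $I$. We first show that both then satisfy
\begin{equation}\label{eq:holder}
H(F;I)\le R\osc(F;I)\qquad\text{for all }I.
\end{equation}
We may assume that $F$ is not constant on $I$. As $F$ is Lipschitz on $I$, the supremum defining $H(F;I)$ is attained at some $x<y$. Put $\Delta\coloneqq|F(y)-F(x)|>0$. If $|I|\le R^2(y-x)$, then \eqref{eq:holder} holds. Otherwise, choose $J$ with $[x,y]\subseteq J\subseteq I$ and $|J|=R^2(y-x)$. Then $H(F;J)=R\Delta$, so some polynomial $P$ of degree at most $M$ is within $\delta R\Delta\le\Delta/4$ of $F-F(x)$ on $J$. In particular, $|P|\le2R\Delta$ on $J$. Applying \eqref{eq:lagrange} after rescaling $J$ to $[0,1]$, we find $|P'|\le2M11^MR\Delta/|J|$ on $J$. Therefore
$$
\Delta/2\le|P(y)-P(x)|\le2M11^M\Delta/R<\Delta/2,
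$$
which is impossible. This proves \eqref{eq:holder}.

Next we bound the growth of $F$. Let $s(r)\coloneqq\osc(F;[-r,r])$. By \eqref{eq:holder}, some polynomial $P$ of degree at most $M$ is within $R^{-2}s(2r)$ of $F-F(0)$ on $[-2r,2r]$. By \eqref{eq:lagrange}, the maximum of $|P|$ on $[-2r,2r]$ is at most $22^M$ times its maximum on $[0,r]$. Hence
$$
s(2r)\le2\cdot22^M\bigl(s(r)+R^{-2}s(2r)\bigr)+2R^{-2}s(2r)\le2\cdot22^Ms(r)+\tfrac12s(2r).
$$
So $s(2r)\le2^{7M}s(r)$, and $F(x)=\Oc(|x|^{7M})$ as $|x|\to\infty$.

Finally, write $F_1=a^{(l_1)}$, $F_2=a^{(l_2)}$ and $l=l_2-l_1$, and let $s(r)$ now refer to $F_2$. Since $F_2$ is not constant, $s(r)$ is bounded away from zero for large $r$. The functions $g_r(x)\coloneqq(F_2(rx)-F_2(0))/s(r)$ on $[-1,1]$ vanish at zero and have oscillation one. By \eqref{eq:holder} they are equicontinuous. By the Arzel\`a--Ascoli theorem, they converge uniformly along some sequence $r\to\infty$ to a continuous function $g$ of oscillation one. For any smooth $\phi$ compactly supported in $(-1,1)$, integration by parts gives
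$$
\int g_r\phi'=\frac{(-1)^l}{r^ls(r)}\int F_1(rx)\,\phi^{(l+1)}(x)\,dx=\Oc(r^{7M-l})\longrightarrow0 .
$$
Thus $\int g\phi'=0$ for all such $\phi$. So $g$ is constant, a contradiction.
\end{proof}

The next lemma makes quantitative an idea used by \citet{leshno93}: smooth the function, and then extract monomials by expanding in the dilation parameter.

\begin{lemma}\label{lem:condition}
There is an absolute constant $C_0$ with the following property. Let $M\le N\le2^M$, let $Y$ be a random variable with values in $[0,N-M]$, and let $F$ satisfy $H(F;[0,1])\le1$ and $E_{M+1}(F;[0,1])\ge\delta$. Then, for every real polynomial $w$ of degree less than $M$,
$$
\sup_{(\alpha,\beta)\in\Theta([0,1],N)}\bigl|\Eb\,((z-1)w)[F](\alpha,\beta+\alpha Y)\bigr|\ge2^{-C_0M^3}\|w\| .
$$
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute. Assume $\|w\|=1$ and put $p\coloneqq(z-1)w$, so that $1/M\le\|p\|\le2$. As $p(1)=0$, we may assume $F(0)=0$, and then $|F|\le1$ on $[0,1]$. Define a signed measure $\nu$ on $[0,1]$, of total variation at most two, by $\int f\,d\nu\coloneqq\sum_ip_i\,\Eb f((i+Y)/N)$. The supremum in the statement equals
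$$
S\coloneqq\sup_{\beta,\,\beta+h\in[0,1]}\Bigl|\int F(\beta+ht)\,d\nu(t)\Bigr| .
$$

We first show that some moment of $\nu$ is not too small. Let
$$
m_j\coloneqq\int t^j\,d\nu(t),\qquad\eta\coloneqq\max_{0\le j\le M}|m_j|\le 2,\qquad\mu_j\coloneqq\sum_ip_i(i/N)^j .
$$
The binomial theorem gives $|\mu_j|\le\eta+\sum_{l<j}\binom jl|\mu_l|$. By induction, $|\mu_j|\le2^{j^2}\eta$ for $j\le M$. Take $Q$ of degree at most $M$ with $Q(i/M)=\operatorname{sign}p_i$ for $0\le i\le M$. By \eqref{eq:lagrange},
$$
1/M\le\|p\|=\sum_ip_iQ(i/M)=\sum_jQ_j(N/M)^j\mu_j\le(11N)^M2^{M^2}\eta .
$$
Hence $\eta\ge2^{-\Oc(M^2)}$. Fix $j\le M$ with $|m_j|=\eta$. We have $j\ge1$ because $m_0=0$.

We next smooth $F$. Let $\rho\coloneqq\delta^2/4$, let $U$ be the mean of $M+1$ independent uniform variables on $[0,1]$, and put $f(x)\coloneqq\Eb F((1-\rho)x+\rho U)$ for $x\in[0,1]$. This function has three properties.
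\begin{itemize}
\item We have $|f-F|\le\sqrt\rho=\delta/2$, and so $E_j(f;[0,1])\ge\delta/2$.
\item It is $M+1$ times continuously differentiable, and $|f^{(M+1)}|\le A\coloneqq(2(M+1)/\rho)^{M+1}=2^{\Oc(M^2)}$. Indeed, each differentiation turns one uniform average into a difference quotient with step $\rho/(M+1)$, multiplied by $1-\rho$.
\item We have $|\int f(\beta+ht)\,d\nu(t)|\le S$ whenever $\beta,\beta+h\in[0,1]$, because $f$ is an average of compositions of $F$ with affine maps of $[0,1]$ into itself.
\end{itemize}
By the first property and Taylor's theorem, $|f^{(j)}(\beta)|/j!\ge\delta/2$ for some $\beta\in[0,1]$. Choose $h$ with $|h|=\delta\eta/(8\cdot11^MA)\le\frac12$ and $\beta+h\in[0,1]$. By the other two properties and Taylor's theorem, the polynomial
$$
P(s)\coloneqq\sum_{i=0}^M\frac{f^{(i)}(\beta)}{i!}\,m_i\,h^is^i
$$
has modulus at most $S+2A|h|^{M+1}$ on $[0,1]$. Looking at its $j$-th coefficient and using \eqref{eq:lagrange}, we obtain
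$$
4\cdot11^MA|h|^{M+1}=\tfrac12\delta\eta|h|^M\le\|P\|\le11^M\bigl(S+2A|h|^{M+1}\bigr).
$$
Thus $S\ge2A|h|^{M+1}\ge2^{-\Oc(M^3)}$.
\end{proof}

The last lemma arranges for the rounding error to be a difference of high order. This is the principle of noise-shaping quantization, which \citet{gunturk21} applied to quadratic and ReLU networks. We implement it with a polynomial that has small coefficients and a zero of high order at $1$. Such polynomials come from a classical pigeonhole argument, familiar from the Prouhet--Tarry--Escott problem. Closely related are the polynomials with restricted coefficients and many real zeros of \citet{bloch32} and \citet{jacob24}, which correspond to $a=\exp$ in our setting.

\begin{lemma}\label{lem:round}
For every sufficiently large integer $K$, there are an integer $k$ with $K\le k<K^3$, a real $\Lambda>0$, and a polynomial $B$ with nonnegative coefficients, $B(1)=1$ and $\deg B\le5K^9$, such that the following holds. For every real polynomial $w$ with $\deg w\le K$ and $\|w\|\le1$, there is a real polynomial $g$ with $\|g\|\le2^{-K/2}$ for which
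$$
c\coloneqq\Lambda(z-1)^k(Bw+g)
$$
has integer coefficients, $\deg c\le6K^9$ and $\|c\|\le K^{13}$.
\end{lemma}

\begin{proof}
Let $D\coloneqq K^3$. There are $2^D$ polynomials $p$ of degree less than $D$ with coefficients in $\{0,1\}$. For each of them, the numbers $p^{(j)}(1)/j!$ with $0\le j<K$ are integers in $[0,D^K]$. For large $K$ we have $(D^K+1)^K<2^D$, so two of the polynomials agree in all these numbers. Divide their difference by the largest possible power of $z$. We obtain an integer polynomial $q$ with $\deg q<D$, $\|q\|\le D$ and $q(0)\ne0$, whose zero at $1$ has some exact order $k$ with $K\le k<D$.

Let $Q$ be the greatest common divisor of $q(z),q(z^2),\dots,q(z^D)$ in $\Rb[z]$. If $z_0$ is a complex root of $Q$, then $z_0\ne0$ and $z_0,z_0^2,\dots,z_0^D$ are roots of $q$. Two of them coincide, so $z_0$ is a root of unity of order less than $D$. As $Q$ divides $q$, each root has multiplicity less than $D$, and the root $1$ has multiplicity at most $k$. With $u_m\coloneqq(1+z+\dots+z^{m-1})/m$, it follows that $Q$ divides $(z-1)^k\prod_{m=2}^Du_m^D$. Define
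$$
B\coloneqq(u_{4D^2})^k\prod_{m=2}^Du_m^D,\qquad\Lambda\coloneqq(2D^2)^k .
$$
Then $B$ has nonnegative coefficients, $B(1)=1$ and $\deg B\le5D^3$.

Given $w$, consider
$$
p\coloneqq\Lambda(z-1)^kBw=2^{-k}\bigl(z^{4D^2}-1\bigr)^k\,w\prod_{m=2}^Du_m^D .
$$
It satisfies $\|p\|\le1$ and $\deg p\le6D^3$, and it is divisible by $Q$. By B\'ezout's identity, $p=\sum_{m=1}^Dq(z^m)r_m(z)$ for some real polynomials $r_m$. Reducing $r_2,\dots,r_D$ modulo $q$ and adjusting $r_1$, we may assume $\deg r_m<D$ for $m\ge2$. Every summand then has degree at most $6D^3$, and the $r_m$ have at most $7D^3$ coefficients in total.

Round all these coefficients to nearest integers, and let $c$ be the resulting sum. It is an integer polynomial of degree at most $6D^3$. The difference $c-p$ is a combination of at most $7D^3$ polynomials $z^iq(z^m)$, with coefficients in $[-1,1]$. Hence $\|c\|\le1+7D^4\le K^{13}$ for large $K$. Each $q(z^m)$ is divisible by $(z-1)^k$, and by \eqref{eq:division} the quotient has norm at most $D^{2k}D$. So $g\coloneqq(c-p)/(\Lambda(z-1)^k)$ is a polynomial, and $\|g\|\le7D^42^{-k}\le2^{-K/2}$ for large $K$.
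\end{proof}

\begin{proposition}\label{prop:smooth}
Every smooth non-polynomial function $a$ interpolates with exponent $169$.
\end{proposition}

\begin{proof}
Let $M$ be large. Lemma~\ref{lem:round}, applied with $K=M^4$ and with $K=M^{13}$, gives integers $k_1<M^{12}$ and $k_2\ge M^{13}$. Apply Lemma~\ref{lem:interval} with $l_1=k_1-1$ and $l_2=k_2-1$. For one of the two choices of $(K,k,\Lambda,B)$, the function $F\coloneqq a^{(k-1)}$ satisfies $E_{M+1}(F;I)>\delta H(F;I)>0$ on some interval $I$. Fix that choice. Multiplying $a$ by a nonzero constant and making an affine change of variable only changes the $\lambda_i$ and $\theta_i$ in \eqref{eq:interp}. We may therefore assume $I=[0,1]$ and $H(F;I)=1$.

Put $N\coloneqq6K^9$, which is at most $2^M$ for large $M$. Let $Z$ be the sum of $k-1$ independent uniform variables on $[0,1]$. For $\theta=(\alpha,\beta)\in\Theta(I,N)$ and $\deg p\le N-k$, define
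$$
\Phi_\theta(p)\coloneqq\Eb\,((z-1)p)[F](\alpha,\beta+\alpha Z).
$$
Here $F$ is evaluated only on $I$, where its oscillation is at most one. Hence $|\Phi_\theta(p)|\le\|p\|$. Applying the fundamental theorem of calculus $k-1$ times gives
\begin{equation}\label{eq:difference}
((z-1)^kp)[a](\theta)=\alpha^{k-1}\Phi_\theta(p).
\end{equation}

Let $X$ be independent of $Z$ and take the value $j$ with probability $B_j$. Then $Y\coloneqq X+Z$ lies in $[0,N-M]$. For $\deg w<M$ we have
$$
\Phi_\theta(Bw)=\Eb\,((z-1)w)[F](\alpha,\beta+\alpha Y).
$$
By Lemma~\ref{lem:condition}, the functionals $w\mapsto\Phi_\theta(Bw)$ satisfy the hypothesis of Lemma~\ref{lem:spanner} with $\epsilon=2^{-C_0M^3}$. We obtain points $\theta_i=(\alpha_i,\beta_i)$, $i\in[M]$, such that for each $\by\in[-1,1]^M$ some $w$ with $\|w\|\le1$ satisfies $\Phi_{\theta_i}(Bw)=\epsilon y_i/(2M)$ for all $i$. No $\alpha_i$ is zero, since $\Phi_{(0,\beta)}=0$.

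Take $c$ and $g$ from Lemma~\ref{lem:round} for this $w$. Both $c$ and $(z-1)^kBw$ have degree at most $N$, so $\deg g\le N-k$. Put $\lambda_i\coloneqq2M/(\epsilon\Lambda\alpha_i^{k-1})$, which does not depend on $\by$. By \eqref{eq:difference}, for large $M$,
$$
\bigl|\lambda_ic[a](\theta_i)-y_i\bigr|=\frac{2M}{\epsilon}\,|\Phi_{\theta_i}(g)|\le2M\,2^{C_0M^3-M^4/2}\le\frac1M .
$$
Finally, $(z-1)^2$ divides $c$, and both $\deg c$ and $\|c\|$ are at most $K^{13}\le M^{169}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
By Propositions~\ref{prop:rough} and~\ref{prop:smooth}, the function $a$ interpolates, with an absolute exponent if it is smooth. Now apply Proposition~\ref{prop:trees}.
\end{proof}

\section{Polynomial and elementary activation functions}
Both upper bounds follow from \eqref{eq:warren}. For the second we treat exponentials of weights as new variables, as \citet{bartlett96} did for sigmoid networks with integer inputs.

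\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Let $P$ be the number of weights. Suppose that the features of one layer are polynomials of degree at most $s$ in the weights. Then those of the next layer have degree at most $(s+1)\max(1,\deg a)$. So $\xi(G)$ is a polynomial in the weights, of degree at most some $\Delta$ that does not depend on $G$. If $m\ge P$ graphs are shattered, then $2^m\le(8e\Delta m/P)^P$, which bounds $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Suppose that $a$ has $s$ pieces. On $\Gc_n$, the function \eqref{eq:depthone} evaluates $a$ only at the points $\beta_i+\alpha_ij$ with $i\in[d]$ and $0\le j<n$. For each $i$, these points are monotone in $j$. So there are at most $(2(n+1)^s)^d=n^{\Oc(d)}$ ways in which they can be assigned to pieces. Fix one assignment.

Introduce $9d+1$ variables, standing for $\tau$, the $\omega_i$, the $\alpha_i$ and $\beta_i$, and the exponentials, sines and cosines of the $\alpha_i$ and $\beta_i$. By the addition formulas, $x$, $e^x$, $\sin x$ and $\cos x$ at $x=\beta_i+\alpha_ij$ are polynomials of degree at most $n$ in these variables. Multiply $\xi(G)$ by the squares of all $dn$ denominators. This preserves its sign and gives a polynomial of degree $\Oc(dn^2)$. If $m\ge9d+1$ graphs are shattered, then \eqref{eq:warren} gives
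$$
2^m\le n^{\Oc(d)}\Bigl(\frac{\Oc(dn^2)\,m}{9d+1}\Bigr)^{9d+1}.
$$
With $t=m/(9d+1)$, this says $t\le\log t+\Oc(\log(dn))$. Hence $m=\Oc(d\log(dn))$. The matching lower bound is Theorem~\ref{th:main}(i).
\end{proof}

\section{Architectures with a single parameter}
For Theorem~\ref{th:oneweight} we need the following lemma. Its first step is the classical description of finite-dimensional translation invariant function spaces \citep[cf.][]{anselone64}, in logarithmic coordinates. Its last step is the Taylor coefficient argument of \citet{bravo24}.

\begin{lemma}\label{lem:dilates}
Let $a$ be continuous and not a polynomial. For all $\beta\in\Rb$ with at most one exception, the functions $\phi_m(\gamma)\coloneqq a(\beta+m\gamma)$, $m=1,2,\dots$, span an infinite-dimensional space. There is no exception if $a$ is analytic.
\end{lemma}

\begin{proof}
Suppose that their span $V$ is finite-dimensional, and let $(D_sf)(\gamma)\coloneqq f(s\gamma)$. For a positive integer $m$, the map $D_m$ sends $V$ injectively into itself, and hence onto itself. Thus $D_sV=V$ for all rational $s>0$. The functions in $V$ are continuous and $V$ is closed under pointwise limits, so this extends to all real $s>0$. Now $t\mapsto D_{e^t}$ is a continuous one-parameter group of linear maps of $V$, and so equals $e^{tA}$ for a linear map $A$. Hence $a(\beta\pm e^t)=(e^{tA}\phi_1)(\pm1)$ is analytic in $t$. That is, $a$ is analytic on $\Rb\setminus\{\beta\}$.

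Two exceptional values of $\beta$ would therefore make $a$ analytic on $\Rb$. It remains to exclude an exception for analytic $a$. Differentiating a nontrivial relation $\sum_mc_m\phi_m=0$ at $\gamma=0$ gives $a^{(j)}(\beta)\sum_mc_mm^j=0$ for all $j$. For large $j$ the sum is nonzero, as the largest $m$ with $c_m\ne0$ dominates. So $a^{(j)}(\beta)=0$ for all large $j$, and $a$ is a polynomial, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oneweight}]
Fix a non-exceptional $\beta$ and any $b\ge1$. On the complete graph $K_m$ we have $\zeta_\gamma(K_m)=f_m(\gamma)\coloneqq m\phi_m(\gamma)$. By Lemma~\ref{lem:dilates}, there are a set $J$ of $2^b$ positive integers and reals $\gamma_\bx$, $\bx\in\{0,1\}^b$, for which the matrix $(f_m(\gamma_\bx))_{m\in J,\bx}$ is invertible. For each $j\in[b]$, the vectors $\mathbf c\in\Rb^J$ with
\begin{equation}\label{eq:cone}
\operatorname{sign}\sum_{m\in J}c_mf_m(\gamma_\bx)=2x_j-1\qquad\text{for all }\bx
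\end{equation}
thus form a nonempty open cone. It contains an integer vector $\mathbf c^j$.

For (i), choose an integer $N$ larger than all $|c^j_m|$. Let $G_0$ be the disjoint union of $N$ copies of $K_m$ for each $m\in J$, and let $G_j$ have $N+c_m^j$ copies instead. With $\gamma=\gamma_\bx$ and $\tau=\zeta_{\gamma_\bx}(G_0)$, the graph $G_j$ is accepted exactly when $x_j=1$.

For (ii), let both matrices be $\gamma$ times the identity, and take bias $(\beta,\beta)$, readout weights $(1,-1)$ and threshold zero. If all vertices of $K_m$ have the first label, the output is $m(\phi_m(\gamma)-a(\beta))$. If all have the second label, it is the negative of this. These functions still span an infinite-dimensional space, so we can use them as the $f_m$ in \eqref{eq:cone}. Let $G_j$ consist of $|c^j_m|$ copies of $K_m$ for each $m\in J$, labeled according to the sign of $c^j_m$. At $\gamma=\gamma_\bx$, its output has sign $2x_j-1$.
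\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:single}]
We start with (i). Suppose that $a$ has period $T$ and takes both signs, and use $\zeta_\gamma$ with $\beta=0$. Choose $\gamma_\bx$, $\bx\in\{0,1\}^b$, such that $1$ and the numbers $\gamma_\bx/T$ are linearly independent over the rationals. By Kronecker's theorem, the tuples $(m\gamma_\bx)_\bx$ with $m=1,2,\dots$ are dense modulo $T$. So for each $j\in[b]$ there is an $m_j$ such that $a(m_j\gamma_\bx)$ has sign $2x_j-1$ for all $\bx$. The graphs $K_{m_1},\dots,K_{m_b}$ are shattered.

For the sigmoid, use the architecture
$$
\xi_\gamma(G)\coloneqq\sum_{v\in V(G)}\sigma\bigl(10(\gamma-d_G(v))+5\bigr)-2\gamma-\tfrac12 .
$$
Let $M\coloneqq2^b$ and fix $j\in[b]$. For $i\in[M]$, let $y_i$ be the $j$-th bit of $i-1$, and put $y_0\coloneqq0$. The graph $G_j$ consists of a clique of order $2M+1$ and, for each $i\in[M]$, of $2+y_i-y_{i-1}$ further vertices that are each joined to $i$ clique vertices. Exactly $2i+y_i$ vertices then have degree at most $i$. Since $\sigma(x)$ is within $e^{-|x|}$ of the indicator of $x>0$,
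$$
\bigl|\xi_i(G_j)-(y_i-\tfrac12)\bigr|\le6\sum_{l\ge0}e^{-5-10l}+(2M+1)e^{5-10M}<\tfrac1{10}.
$$
Hence the parameters $\gamma\in[2^b]$ shatter $G_1,\dots,G_b$.

For (ii), fix the architecture. On a graph $G$ of order $n$, its output is
$$
f(\gamma)=\omega(\gamma)\Psi(\gamma)-\tau(\gamma),\qquad\Psi(\gamma)=\sum_{v\in V(G)}\cosh(p_v+q_v\gamma),
$$
where $\omega$ and $\tau$ are affine, and $p_v$ and $q_v$ are fixed affine functions of $d_G(v)$. We bound the number of boundary points of $\{\gamma\mid f(\gamma)\ge0\}$, uniformly over all sufficiently large graphs. If $\omega$ is constant, then $f$ is convex or concave, and there are at most two.

Otherwise, reparametrize so that $\omega(\gamma)=\gamma$ and $\tau(\gamma)=\tau_0+\tau_1\gamma$. We have $|q_v|\le C_1n$ for a constant $C_1$. For $n\ge2|\tau_1|$ we have $\Psi-\tau_1\ge n/2$, so all zeros of $f$ lie in the interval $|\gamma|\le2|\tau_0|/n$. Fix an odd integer $r\ge3$ with $r>2C_1|\tau_0|$. On that interval,
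$$
f^{(r)}(\gamma)=\sum_vq_v^{r-1}\bigl(r\cosh(p_v+q_v\gamma)+\gamma q_v\sinh(p_v+q_v\gamma)\bigr)>0,
$$
unless all $q_v$ vanish, in which case $f$ is affine with positive slope. By Rolle's theorem, $f$ has at most $r$ zeros.

In either case, any $m$ sufficiently large graphs receive only $\Oc(m)$ different classifications as $\gamma$ varies. Up to isomorphism there are finitely many smaller graphs, so the VC dimension is finite.
\end{proof}

\section{Conclusion}
Among continuous activation functions, only polynomials give the classes $\gnn_a(d,L)$ a finite VC dimension on graphs of unbounded order. Every other choice forces at least logarithmic growth in the order, already at width and depth one and on unlabeled trees. For sigmoid, $\tanh$, ReLU and sine, this is the exact rate at depth one. Two parameters always suffice for infinite VC dimension in these smallest GNNs, and one does not in general.

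Our general lower bound uses real weights of unrestricted precision, and we have not optimized its constants. For sigmoid and $\tanh$ GNNs of fixed depth at least two, it remains open where the VC dimension lies between $\Omega(\log n)$ and $\Oc(n^2)$.

\end{document}
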